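# Optimal model order reduction with the Steiglitz-McBride method under minimal excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Model Order Reduction Steiglitz-McBride (MORSM) method estimates a rational plant from open loop data by reducing a high order ARX model with least squares. Its asymptotic efficiency, like that of later methods of the same family, has been established for inputs whose spectral density is bounded away from zero. We remove this restriction. Consider a stable scalar plant of known orders with $p$ parameters, and a stable, inversely stable rational noise model of unknown order. With an ARX order computed from the input, one iteration attains the Gaussian Cramér-Rao bound in distribution whenever the smallest eigenvalue of the $p\times p$ input Gram matrix diverges, at any rate and with any condition number. This holds for bounded inputs with constant-variance martingale difference noise having uniformly integrable squares. It also holds for all inputs with Gaussian noise and zero initial conditions, and there no consistent estimator exists if the eigenvalue stays bounded. The result follows from a finite sample expansion that is uniform over inputs and allows non-rational noise models. Its remainder has two terms, which limit the ARX order from above and below. Examples show that neither can be improved in general.

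## 1 Introduction

A rational plant with $p$ parameters can be identified in open loop from an input with $p$ spectral lines [9,10]. Under this condition and with Gaussian noise, the prediction error method (PEM) is asymptotically efficient, but it calls for the global minimum of a non-convex criterion.

One way around the optimization is to fit a high order ARX model and then reduce it [8]. The Box-Jenkins Steiglitz-McBride method [2] uses the ARX model to pre-filter the data for the iterations of [17]. Everitt, Galrinho and Hjalmarsson [1] replace the measured output by a simulated one, which gives MORSM. Their main result [1, Theorem 6.2] is that one iteration is asymptotically efficient. It assumes a rational noise model, an input that is white noise passed through a stable and inversely stable filter, and an ARX order $n\to\infty$ with $n^{4+\delta}/N\to0$, where $N$ is the sample size.

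Later methods also handle closed loop data: weighted null-space fitting [3], its semi-parametric version [4], and sequential decoupling with a Gauss-Newton step [5]. Their efficiency results rest on the ARX theory of Ljung and Wahlberg [7]. They assume ten noise moments, an order below $N^{1/4}$, and an excitation whose spectral density is bounded away from zero. Liu, Wang and Mu [6] obtain a convergence rate for the ARX step with $2+\delta$ moments and $n^2\log n/N\to0$, again with excitation at all frequencies.

The spectral assumption excludes multisines, periodic and band-limited signals, and fading excitation. It is used to make the ARX estimate consistent, and for a multisine that consistency cannot be expected.

Weaker input assumptions are known for other estimators. In linear regression with a fixed design, least squares is consistent exactly when the smallest eigenvalue of the Gram matrix diverges [11]. Efficiency with an unknown noise spectrum goes back to Hannan [12] for non-linear regression and to Amemiya [13] for linear regression with a long autoregression, in both cases for regressors with limiting correlations. Optimal instrumental variable methods [14] use persistent excitation of finite order and a parametric noise model. We are not aware of an efficiency result for a rational plant with unknown noise spectrum under the eigenvalue condition alone.

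This paper makes three contributions, all for stable scalar plants of known orders in open loop. First, we give a finite sample expansion of the MORSM estimate whose constants do not depend on the input. Second, we deduce that, for Gaussian noise with a rational model and zero initial conditions, one iteration is efficient whenever consistent estimation is possible at all. For the inputs of [1], the expansion also extends the admissible orders to $n=o(\sqrt N)$, needs no noise moment above the second, and allows non-rational noise models. Third, we show that our two conditions on the order cannot be relaxed in general. One of the examples shows that the theorem as stated in the preprint [1] needs a lower bound on the growth of $n$.

## 2 Preliminaries

Signals are vectors in $\mathbb R^N$, set to zero for $t\le0$. We write $z=q^{-1}$ for the backward shift. A filter is a power series $X(z)$, and $|X|_1$, $|X|_2$ are the $\ell^1$ and $\ell^2$ norms of its coefficients. Filters act as lower triangular Toeplitz matrices, so they commute and $\|Xs\|\le|X|_1\|s\|$. Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ will be the Frobenius norm. Positive constants $c,C$ may depend on the system and the noise, but never on $N$, $n$, the input or the iteration number.

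**Assumption 2.1 (True system).** The data satisfy
$$y=G^\circ u+v,\qquad v=H^\circ e+\tau,\qquad G^\circ=L^\circ/F^\circ .$$
The polynomials $F^\circ,L^\circ$ are the values at $\theta_\circ$ of
$$F(\theta)=1+f_1z+\dots+f_{m_f}z^{m_f},\qquad L(\theta)=l_1z+\dots+l_{m_l}z^{m_l},$$
where $\theta=[f_1\dots f_{m_f}\ l_1\dots l_{m_l}]^\top$, $m_f\ge0$, $m_l\ge1$ and $p=m_f+m_l$. They are coprime, at least one has full degree, and $F^\circ$ has no zero in $|z|\le1$. The filters $H^\circ$ and $A^\circ:=1/H^\circ$ have absolutely summable coefficients, and $H^\circ(0)=1$.

**Assumption 2.2 (Input).** The input $u$ is deterministic. It may depend on $N$.

A random input independent of $e$ is treated by conditioning on it. We measure the excitation by
$$\lambda_N:=\lambda_{\min}\Big(\sum_{t=1}^N[u_{t-1}\dots u_{t-p}]^\top[u_{t-1}\dots u_{t-p}]\Big),\qquad \mu_N:=\min(N,\lambda_N).$$
Only $p$ lags appear here, whatever the ARX order.

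**Assumption 2.3 (Noise).** With $\mathcal F_t$ generated by $\{e_s:s\le t\}$,
$$\mathbb E[e_t|\mathcal F_{t-1}]=0,\qquad \mathbb E[e_t^2|\mathcal F_{t-1}]=\sigma^2>0,$$
and $\{e_t^2\}$ is uniformly integrable. The sequence $\tau$ satisfies $\mathbb E\sum_{t=1}^\infty\tau_t^2<\infty$.

Any centered, non-degenerate i.i.d. noise with finite variance is allowed. The term $\tau$ accounts for transients due to unknown initial conditions, and it may depend on $e$.

## 3 The Prediction Error Method

### 3.1 Information matrix

For $h\in\mathbb R^p$, let $F_h=F(\theta_\circ+h)-F^\circ$, $L_h=L(\theta_\circ+h)-L^\circ$ and
$$x_h:=F^\circ L_h-L^\circ F_h\in\operatorname{span}\{z,\dots,z^p\}.$$
The linear map $h\mapsto x_h$ is bijective. Indeed, $x_h=0$ and coprimeness give $(F_h,L_h)=g\cdot(F^\circ,L^\circ)$ for a polynomial $g$ with $g(0)=0$, and the degree condition forces $g=0$.

The gradient of the predictor with respect to $\theta$ is the $N\times p$ matrix $\Psi$ given by
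$$\Psi h=\frac{A^\circ}{(F^\circ)^2}\,x_hu .$$
Let $J_N:=\Psi^\top\Psi$. Since $A^\circ/(F^\circ)^2$ and its inverse are bounded operators,
$$c\lambda_N\le\lambda_{\min}(J_N)\le C\lambda_N. \tag{1}$$
For Gaussian white $e$ and $\tau=0$, the Cramér-Rao bound for $\theta$ with $H^\circ$ known is exactly $\sigma^2J_N^{-1}$. We therefore call an estimate *asymptotically efficient* if
$$J_N^{1/2}(\hat\theta_N-\theta_\circ)\xrightarrow{d}\mathcal N(0,\sigma^2I). \tag{2}$$
For other noise distributions, (2) describes the accuracy of PEM with a quadratic criterion. The normalized score is
$$S_N:=\tilde\Psi^\top A^\circ v,\qquad \tilde\Psi:=\Psi J_N^{-1/2}.$$

### 3.2 High order ARX model

Let $n\ge2p$. Let $(\hat A,\hat B)$ be any minimizer of $\|Ay-Bu\|^2$ over polynomials of degree at most $n$ with $A(0)=1$ and $B(0)=0$. No regularization is used, and the regression may be arbitrarily ill-conditioned.

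The estimate is usually compared with the truncations of $A^\circ$ and $A^\circ G^\circ$. The resulting error grows with the input energy, so we use a different pair. Write $A^\circ/(F^\circ)^2=\sum_k\kappa_kz^k$ and define
$$X:=\sum_{k\le n-2p}\kappa_kz^k,\qquad \bar A:=(F^\circ)^2X,\qquad \bar B:=L^\circ F^\circ X,\qquad d(n):=\sum_{k>n-2p}|\kappa_k| .$$
Then $(\bar A,\bar B)$ is an ARX model of order $n$, with $|\bar A-A^\circ|_1\le Cd(n)$ and $\bar B=G^\circ\bar A$ exactly. The errors that matter are
$$\Delta:=\hat A-\bar A,\qquad \xi:=\hat Bu-G^\circ\hat Au .$$

**Lemma 3.1.** Let Assumptions 2.1–2.3 hold, with $n/\sqrt N\to0$ and $\sqrt n\,d(n)\to0$. Then, for any sequence of inputs,
$$|\Delta|_2=O_P\big(\sqrt{n/N}+d(n)\big),\qquad \|\xi\|=O_P\big(\sqrt n+\sqrt{\mu_N}\,d(n)\big).$$

*Proof.* See Appendix B.

The lemma makes no claim about the coefficients of $\hat B$. Its second bound depends on the input only through the smallest eigenvalue $\lambda_N$, which is why no condition number appears in the following assumption.

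**Assumption 3.1 (Model order).** As $N\to\infty$,
$$r_N:=\frac{n}{\sqrt{\mu_N}}+\sqrt{\mu_N}\,d(n)^2\to0 .$$

Suppose that $\lambda_N\to\infty$. If $H^\circ$ is rational, then $d(n)$ decays exponentially, and the assumption holds for
$$n=2p+\lceil\mu_N^{1/4}\rceil, \tag{3}$$
which is computed from the input alone. More generally, if the coefficients of $A^\circ$ satisfy $\sum_k\sqrt k\,|a_k^\circ|<\infty$, then $d(n)=o(n^{-1/2})$. The assumption then holds when $n/\sqrt{\mu_N}\to0$ slowly enough.

## 4 Model Order Reduction Steiglitz-McBride

We study the algorithm of [1], with all filters started at rest and all sums taken over $1\le t\le N$:

1. compute $(\hat A,\hat B)$;
2. form the signals $\hat Bu$ and $\hat Au$;
3. starting from $\hat F^{(-1)}=1$, compute for $k=0,1,\dots$
$$\hat\theta_N^k=\arg\min_\theta\Big\|\frac{F(\theta)\hat Bu-L(\theta)\hat Au}{\hat F^{(k-1)}}\Big\|^2,\qquad \hat F^{(k)}=F(\hat\theta_N^k).$$

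Every step is linear least squares. The initial estimate is $\hat\theta_N^0$, and one iteration gives $\hat\theta_N^1$.

To express the error, put $T=F^\circ/\hat F^{(k-1)}$ and define the $N\times p$ matrix $\Xi$ by $\Xi h=-F_h\xi/F^\circ$. Substituting $\hat Bu=\xi+G^\circ\hat Au$ shows that the residual in step 3 at $\theta=\theta_\circ+h$ is
$$T\big[\xi-(\hat AH^\circ\Psi+\Xi)h\big].$$
Hence, whenever the inverses exist,
$$J_N^{1/2}(\hat\theta_N^k-\theta_\circ)=(\hat\Psi^\top T^\top T\hat\Psi)^{-1}\hat\Psi^\top T^\top T\xi,\qquad \hat\Psi:=\hat AH^\circ\tilde\Psi+\Xi J_N^{-1/2}. \tag{4}$$
The estimated filters multiply the orthonormal columns of $\tilde\Psi$ from the left. Their errors are therefore not amplified when $J_N$ is ill-conditioned.

## 5 Asymptotic Properties

We begin with the finite sample expansion.

**Theorem 5.1.** Let Assumptions 2.1–2.3 hold. There are a constant $C$ and a sequence $\pi_N\to0$, both independent of the input, with the following property. For every $N$, every $n\ge2p$, every input with $\lambda_N>0$ and every $\epsilon\in(0,1]$, with probability at least $1-Cr_N/\epsilon-\pi_N$, all iterates are uniquely defined and
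$$\sup_{k\ge0}\|\hat\theta_N^k-\theta_\circ\|\le\epsilon,\qquad \sup_{k\ge1}\big\|J_N^{1/2}(\hat\theta_N^k-\theta_\circ)-S_N\big\|\le\epsilon .$$

*Proof.* See Appendix C.

Efficiency follows as soon as the score is asymptotically normal.

**Theorem 5.2.** Let Assumptions 2.1–2.3 and 3.1 hold. Then $\hat\theta_N^k\to\theta_\circ$ in probability for every $k\ge0$. Moreover, $\hat\theta_N^k$ satisfies (2) for every $k\ge1$ if either

(i) $\max_{t\le N}u_t^2/\lambda_N\to0$, as is the case for uniformly bounded inputs, or

(ii) $e$ is Gaussian white noise and $\tau=0$.

*Proof.* See Appendix D.

In the Gaussian case with a rational noise model, no estimator can work with less excitation.

**Theorem 5.3.** Let Assumption 2.1 hold with $H^\circ$ rational, let $e$ be Gaussian white noise and $\tau=0$, and let $\{u_t\}_{t\ge1}$ be any fixed real sequence. The following are equivalent.

(a) $\lambda_N\to\infty$.

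(b) Some estimator, which may use $H^\circ$ and $\sigma^2$, is consistent in probability for every true parameter in a neighborhood of $\theta_\circ$.

(c) MORSM with the order (3) and one iteration is consistent and asymptotically efficient for every true parameter in a neighborhood of $\theta_\circ$.

*Proof.* See Appendix D.

We now specialize to the usual normalization. Call a fixed input quasi-stationary if $N^{-1}\sum_{t\le N}u_tu_{t-j}\to\int e^{ij\omega}\,d\Phi_u(\omega)$ for all $j\ge0$, with $\Phi_u$ a finite measure on $(-\pi,\pi]$. Define
$$M:=\int\Lambda(e^{-i\omega})\Lambda(e^{-i\omega})^*\,d\Phi_u(\omega),\qquad \Lambda:=\frac{[-G^\circ z\ \dots\ -G^\circ z^{m_f}\ \ z\ \dots\ z^{m_l}]^\top}{H^\circ F^\circ}.$$

**Corollary 5.1.** Let Assumptions 2.1 and 2.3 hold. Let $u$ be quasi-stationary, with at least $p$ points in the support of $\Phi_u$. If $n=o(N^{1/2})$ and $d(n)=o(N^{-1/4})$, then for $k\ge1$
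$$\sqrt N(\hat\theta_N^k-\theta_\circ)\xrightarrow{d}\mathcal N(0,\sigma^2M^{-1}).$$
Suppose also that $r_N=O(N^{-a})$ for some $a>0$, and that $\sup_t\mathbb E|e_t|^b$ and $\mathbb E(\sum_t\tau_t^2)^b$ are finite for all $b\geq1$. Then $\hat\theta_N^k\to\theta_\circ$ with probability one, and
$$N\,\mathbb E\big[(\check\theta_N^k-\theta_\circ)(\check\theta_N^k-\theta_\circ)^\top\big]\to\sigma^2M^{-1}.$$
Here $\check\theta_N^k$ is the projection of $\hat\theta_N^k$ on any fixed closed ball with $\theta_\circ$ in its interior, taken as the center if $\hat\theta_N^k$ is undefined.

*Proof.* See Appendix D.

Almost every realization of the input in [1] is quasi-stationary with a positive spectral density. The corollary thus contains the limit law of [1, Theorem 6.2], subject to $d(n)=o(N^{-1/4})$. For a rational noise model, this only asks for $n\ge C\log N$, and Theorem 6.1 shows that it cannot be omitted. We make no claim about the moments of the unprojected estimate.

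## 6 Examples

### 6.1 Weak and ill-conditioned excitation

Corollary 5.1 covers any sum of at least $p/2$ sinusoids with distinct frequencies in $(0,\pi)$.

For a plant with $p=2$, take $u_t=1+(-1)^t/\sqrt t$. Uniformly over $x_1^2+x_2^2=1$,
$$\|(x_1z+x_2z^2)u\|^2=(x_1+x_2)^2N+(x_1-x_2)^2\log N+O(1).$$
The eigenvalues of $J_N$ are thus of orders $N$ and $\log N$, and the input is not persistently exciting of order two. For rational $H^\circ$ and the order (3), Theorem 5.2(i) still gives efficiency in both directions. Likewise, Theorem 5.2(ii) covers the ramp $u_t=t$, for which the eigenvalues are of orders $N^3$ and $N$.

### 6.2 Limits on the ARX order

Each term of $r_N$ corresponds to a bias that actually occurs.

**Theorem 6.1.** Let $\tau=0$ and $k\ge1$.

(a) Let $m_f=m_l=1$, $G^\circ=z/(1+fz)$ and $H^\circ=(1+fz)^{-2}$ with $0<|f|<1$, so that $d(n)=0$. Let $e$ be Gaussian white noise. Prescribe any sequence $\lambda_N\to\infty$ with $\lambda_N=o(N)$, and let $n/\sqrt{\lambda_N}\to\alpha\in(0,\infty)$. There are inputs with $|u_t|\le1$, having the prescribed $\lambda_N$ for all large $N$, such that
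$$J_N^{1/2}(\hat\theta_N^k-\theta_\circ)\xrightarrow{d}\mathcal N(\beta,\sigma^2I),\qquad \beta=\frac{\alpha f\sigma^2}{1-f^2}\begin{bmatrix}1&-f\\-f&1+f^2\end{bmatrix}^{-1/2}\begin{bmatrix}1\\0\end{bmatrix}\ne0 .$$

(b) Let $m_f=0$, $m_l=1$, $G^\circ=z$ and $H^\circ=1-\rho z$ with $0<\rho<1$, so that $d(n)=\rho^{n-1}/(1-\rho)$. Let all $u_t,e_t$ be independent and uniform on $\{-1,1\}$. If $n\to\infty$ and $\liminf\sqrt N\rho^{2n}>0$, then
$$J_N^{1/2}(\hat\theta_N^k-\theta_\circ)=S_N-\tfrac14(1-\rho^2)^{5/2}\sqrt N\rho^{2n}\,(1+o_P(1)),$$
and (2) fails.

*Proof.* See Appendix E.

The bias in (a) has the same origin as that of two-stage least squares with many instruments [15]. It is a worst case over inputs, and particular inputs may tolerate larger orders. Example (b) with $n\sim\log\log N$ meets the assumptions of the preprint [1], where $m_f=m_l$ is only a notational convention.

## 7 Conclusion

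MORSM does not need excitation at all frequencies. For a stable plant of known orders in open loop, its normalized error after one iteration differs from the score by $O_P\big(n/\sqrt{\mu_N}+\sqrt{\mu_N}\,d(n)^2\big)$ whenever this quantity tends to zero, and neither term can be improved in general. With Gaussian noise, a rational noise model and zero initial conditions, the method is efficient for exactly those input sequences that permit consistent estimation. Our proofs use both the independence of input and noise and the commutativity of scalar filters, so closed loop and multivariable versions remain to be studied.

## Appendix A. Auxiliary lemmas

We drop the index $N$ from $\lambda,\mu,J,r$, write $d=d(n)$, and set
$$\delta=\sqrt{n/N}+d,\qquad \nu=\sqrt n+\sqrt\mu\,d,\qquad \gamma=\sqrt n\,\delta+\nu/\sqrt\mu .$$
Since $\sqrt\mu\,\delta\le\nu$ and $1\le\sqrt n\le\nu$,
$$\sqrt n\,\delta\le\nu\delta\le\nu^2/\sqrt\mu\le2r,\qquad \gamma\le4r. \tag{5}$$
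Let $P$ and $\Pi$ be the orthogonal projections on the deterministic spaces
$$\mathcal U=\operatorname{span}\{z^ju:1\le j\le n\},\qquad \mathcal V=\operatorname{span}\{z^ju/F^\circ:1\le j\le n+p\}.$$
Then $\mathcal U\subset\mathcal V$ and $\xi=(F^\circ\hat B-L^\circ\hat A)u/F^\circ\in\mathcal V$. We write $P^\perp=I-P$ and $\Pi^\perp=I-\Pi$.

We will use an elementary tail bound. Suppose that a filter $g$ has coefficients $|g_j|\le C\varrho^j$ with $0<\varrho<1$, and that $D$ is a polynomial of degree at most $n$. Summing a geometric series gives
$$|(gD)_j|\le C|D|_2\,\varrho^{\,j-n},\qquad j>n-p. \tag{6}$$

The first lemma is the step that replaces the input energy by $\lambda$.

**Lemma A.1.** For every input and every polynomial $D$ of degree at most $n$,
$$\|P^\perp G^\circ Du\|\le C\sqrt\lambda\,|D|_2 .$$

*Proof.* By (6), we can write $G^\circ D=D_0+z^{n-p+1}\phi$, where $\deg D_0\le n-p$, $D_0(0)=0$ and $|\phi_j|\le C|D|_2\varrho^j$. Fix $1<R<R'<1/\varrho$. Then $\phi$ is analytic in a neighborhood of the disc $|z|\le R'$, and bounded by $C|D|_2$ on that disc.

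Choose $x=x_1z+\dots+x_pz^p$ with $|x|_2=1$ and $\|xu\|^2=\lambda$. Split the roots $\zeta_i$ of $x/z$ to obtain
$$x=x_*\,z\,x_{\rm in}\,x_{\rm out},\qquad x_{\rm in}=\prod_{|\zeta_i|\le R}(z-\zeta_i),\qquad x_{\rm out}=\prod_{|\zeta_i|>R}(1-z/\zeta_i),$$
with $x_*$ a scalar. We have $1\le|x|_1\le|x_*|(1+R)^p$ and $|1/x_{\rm out}|_1\le(1-1/R)^{-p}$. Therefore
$$\|z\,x_{\rm in}u\|\le C\sqrt\lambda .$$

We now divide $\phi$ by $x_{\rm in}$ using Hermite's interpolation formula. For $|z|<R'$, let
$$g(z)=\frac1{2\pi i}\oint_{|w|=R'}\frac{\phi(w)\,dw}{x_{\rm in}(w)(w-z)} .$$
By Cauchy's formula,
$$D_1(z):=\phi(z)-x_{\rm in}(z)g(z)=\frac1{2\pi i}\oint_{|w|=R'}\frac{\phi(w)}{x_{\rm in}(w)}\,\frac{x_{\rm in}(w)-x_{\rm in}(z)}{w-z}\,dw .$$
This is a polynomial of degree less than $\deg x_{\rm in}\le p-1$, and it is zero if $x_{\rm in}=1$. On the contour, $|x_{\rm in}|\ge\min(1,R'-R)^p$. Hence $|g_j|\le C|D|_2(R')^{-j}$ and $|g|_1\le C|D|_2$. Finally,
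$$G^\circ Du=(D_0+z^{n-p+1}D_1)u+z^{n-p}g\,(z\,x_{\rm in}u).$$
The first term lies in $\mathcal U$, and the second has norm at most $C\sqrt\lambda\,|D|_2$. ∎

Next, we collect the randomness in one variable. Let $Q=[zv\ \dots\ z^nv]$, and let $\Gamma$ be the Gram matrix of $ze,\dots,z^ne$ with its diagonal set to zero. Write the columns of $\tilde\Psi$ as
$$\psi_i=\frac{A^\circ}{(F^\circ)^2}s_i,\qquad s_i\in\operatorname{span}\{zu,\dots,z^pu\}.$$
Since $\|\psi_i\|=1$, we have $\|s_i\|\le C$. The deterministic vector $g_i=\bar A^\top Xs_i-(A^\circ)^\top\psi_i$ then satisfies $\|g_i\|\le Cd$.

Let $W$ be one plus the sum of the following quantities, where $1\le i\le p$, the array indices $j,l$ run from $1$ to $n$, and $0/0=0$:
$$\|\tau\|,\quad \frac{\|\Pi e\|}{\sqrt n},\quad \frac{\|\Pi\bar Av\|}{\sqrt n},\quad \frac{\|\Pi Q\|_F}{n},\quad \frac{\|\Gamma\|_F}{n\sqrt N},\quad \frac{\|(\langle z^jH^\circ e,e\rangle)_j\|}{\sqrt{nN}},$$
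$$\|S_N\|,\quad \frac{|\langle g_i,v\rangle|}{\|g_i\|},\quad \frac{\|(\langle z^js_i,\bar Av\rangle)_j\|}{\sqrt n},\quad \frac{\|(\langle Xs_i,z^lv\rangle)_l\|}{\sqrt n},\quad \frac{\|(\langle z^js_i,z^lv\rangle)_{j,l}\|_F}{n}.$$
The second row is omitted if $\lambda=0$. Define also
$$\Omega=\Big\{\sum_{t\le N/2}e_t^2\ge\sigma^2N/4,\ \ \|e\|^2\le2\sigma^2N\Big\},\qquad \pi_N=\mathbb P(\Omega^c).$$

**Lemma A.2.** We have $\mathbb EW^2\le C$ and $\pi_N\to0$. Under the additional moment conditions of Corollary 5.1, $\mathbb EW^b\le C_b$ and $\pi_N=O(N^{-b})$ for every $b\ge1$.

*Proof.* For deterministic $s$, both $\mathbb E\langle s,e\rangle^2$ and $\mathbb E\langle s,v\rangle^2$ are at most $C\|s\|^2$. This bounds the second moments in the second row. Applied to an orthonormal basis of $\mathcal V$, which has at most $2n$ elements, it also bounds those of the terms containing $\Pi$.

Each $\langle z^jH^\circ e,e\rangle$, and each off-diagonal entry of $\Gamma$, is a sum of at most $N$ terms $w_te_t$, where $w_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb Ew_t^2\le C$. Its second moment is $\sigma^2\sum_t\mathbb Ew_t^2\le CN$. Thus $\mathbb EW^2\le C$.

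Averages of uniformly integrable martingale differences tend to zero in $L^1$ [16, Chapter 2]. Applying this to $e_t^2-\sigma^2$ gives $\pi_N\to0$.

For $b\ge2$ and martingale differences $m_t$, the inequalities of Burkholder [16, Chapter 2] and Minkowski give $\|\sum m_t\|_{L^b}^2\le C_b\sum\|m_t\|_{L^b}^2$. The bounds on the entries therefore hold in $L^b$, and Minkowski's inequality passes them to the norms. The same inequality for $e_t^2-\sigma^2$, followed by Markov's inequality, gives the rate for $\pi_N$. ∎

## Appendix B. Proof of Lemma 3.1

We show that, for a small constant $c_0\le1/2$, the following bounds hold on $\Omega\cap\{W\sqrt n\,\delta\le c_0\}$:
$$|\Delta|_2\le CW\delta,\quad \|P(\xi-\bar Av)\|\le CW^2n\delta,\quad \|P^\perp\xi\|\le CW\sqrt\mu\,\delta,\quad \|\xi\|\le CW\nu. \tag{7}$$
The lemma then follows from Lemma A.2.

On this event, $Wn\le c_0\sqrt N$, and in particular $n\le N/2$. For any $D\in\operatorname{span}\{z,\dots,z^n\}$,
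$$\|De\|^2\ge(\sigma^2N/4-Wn\sqrt N)\,|D|_2^2 .$$
Also $\|DH^\circ e\|\ge\|De\|/|A^\circ|_1$, $\|D\tau\|\le W\sqrt n\,|D|_2$ and $\|\Pi Dv\|\le Wn|D|_2$. For small $c_0$, it follows that
$$\|\Pi^\perp Dv\|\ge c\sqrt N\,|D|_2. \tag{8}$$

The ARX residual is $\hat\varepsilon=\hat Av-\xi$. It is the same for all minimizers and $\xi\in\mathcal V$, so (8) shows that $\hat A$ and $\hat Bu$ are unique. The residual of $(\bar A,\bar B)$ is $\bar Av$. The difference of the two residuals, $\zeta=\Delta v-\xi$, lies in the span of the regressors. It is therefore orthogonal to $\hat\varepsilon$, which gives $\|\zeta\|^2=-\langle\zeta,\bar Av\rangle$.

From $\Pi^\perp\zeta=\Pi^\perp\Delta v$, (8) and $\xi=\Pi\Delta v-\Pi\zeta$, we obtain
$$\sqrt N\,|\Delta|_2+\|\xi\|\le C\|\zeta\| .$$
On $\Omega$, we have $\|Q^\top e\|\le CW\sqrt{nN}$ and $\|\bar Av-e\|\le C(\sqrt N\,d+W)$. Hence
$$\|\zeta\|^2\le|\Delta|_2\|Q^\top e\|+\|\xi\|\,\|\Pi e\|+\|\zeta\|\,\|\bar Av-e\|\le CW\sqrt N\,\delta\,\|\zeta\| .$$
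This proves the first bound in (7), and also $\|\xi\|\le CW\sqrt N\,\delta$.

Since $\hat\varepsilon\perp\mathcal U$,
$$P\xi=P\hat Av. \tag{9}$$
Thus $\|P(\xi-\bar Av)\|=\|P\Delta v\|\le Wn|\Delta|_2$, which gives the second bound.

Next, $\xi=(\hat B-\bar B)u-G^\circ\Delta u$, so Lemma A.1 yields $\|P^\perp\xi\|\le CW\sqrt\lambda\,\delta$. Together with $\|\xi\|\le CW\sqrt N\,\delta$, this is the third bound.

The fourth follows from the second and third, because $\|P\bar Av\|\le W\sqrt n$, $W^2n\delta\le c_0W\sqrt n$ and $\sqrt\mu\,\delta\le\nu$. ∎

## Appendix C. Proof of Theorem 5.1

We work on $\Omega\cap\{W\gamma\le c_0\}$, where (7) holds, and decrease $c_0$ when needed.

### C.1 The iterates

We have $|\hat AH^\circ-1|_1\le C(d+\sqrt n\,|\Delta|_2)$. By (1), $\|\Xi J^{-1/2}\|\le C\|\xi\|/\sqrt\lambda$. Hence
$$\|\hat\Psi-\tilde\Psi\|\le CW\gamma, \tag{10}$$
and the singular values of $\hat\Psi$ lie in $[1/2,2]$.

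Let $C_0=\max(2,|F^\circ|_1,|1/F^\circ|_1)$. Suppose that $|T|_1\le C_0$ and $|1/T|_1\le C_0$ at step $k$, as is the case for $k=0$. Then $T\hat\Psi$ has full column rank, and (4) gives $\|J^{1/2}(\hat\theta_N^k-\theta_\circ)\|\le2C_0^2\|\xi\|$. Thus
$$\|\hat\theta_N^k-\theta_\circ\|\le CW\nu/\sqrt\lambda\le CW\gamma. \tag{11}$$
At the next step, $1/T=1+F_h/F^\circ$ with $h=\hat\theta_N^k-\theta_\circ$. For small $c_0$, a Neumann series gives $|T|_1\le2$, $|1/T|_1\le2$ and
$$|T-1|_1\le CW\nu/\sqrt\lambda. \tag{12}$$
By induction, (11) holds for all $k\ge0$ and (12) for all $k\ge1$, with constants independent of $k$. In particular, for $k\ge1$,
$$\|(\hat\Psi^\top T^\top T\hat\Psi)^{-1}-I\|\le CW\gamma. \tag{13}$$

### C.2 The score

Split $\Delta/(F^\circ)^2=K+K'$, where $K$ contains the terms of degree at most $n-p$. Then $K(0)=0$ and $|K|_2\le C|\Delta|_2$, while $|K'|_1\le C|\Delta|_2$ by (6). We have
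$$\hat AH^\circ\psi_i=(X+K)s_i+K's_i,\qquad (X+K)s_i\in\mathcal U .$$
By (9),
$$\begin{aligned}\langle(X+K)s_i,\xi\rangle&=\langle(X+K)s_i,(\bar A+\Delta)v\rangle\\&=(S_N)_i+\langle g_i,v\rangle+\sum_jK_j\langle z^js_i,\bar Av\rangle+\sum_l\Delta_l\langle Xs_i,z^lv\rangle+\sum_{j,l}K_j\Delta_l\langle z^js_i,z^lv\rangle .\end{aligned}$$
By the Cauchy-Schwarz inequality and the definition of $W$, the last four terms together are bounded in modulus by
$$C(Wd+W^2\sqrt n\,\delta+W^3n\delta^2)\le CW^2\sqrt n\,\delta .$$
Consequently,
$$\hat\Psi^\top T^\top T\xi=S_N+b_1+b_2+b_3+O(W^2\sqrt n\,\delta), \tag{14}$$
where
$$b_1=(\langle K's_i,\xi\rangle)_i,\qquad b_2=J^{-1/2}\Xi^\top\xi,\qquad b_3=\hat\Psi^\top(T^\top T-I)\xi .$$
For $k\ge1$, (7) and (12) give
$$\|b_1\|\le CW^2\nu\delta,\qquad \|b_2\|+\|b_3\|\le CW^2\nu^2/\sqrt\lambda. \tag{15}$$

### C.3 Combining the bounds

Insert (13)–(15) in (4), and use (5), (11) and $\|S_N\|\le W$. Both suprema in the theorem are then at most $C_1W^2r$, where we may take $C_1\ge4/c_0$.

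If $C_1W^2r\le\epsilon\le1$, then $W\gamma\le4W^2r\le c_0$. The conclusion therefore holds on $\Omega\cap\{C_1W^2r\le\epsilon\}$. By Lemma A.2 and Markov's inequality, the complement of this event has probability at most $Cr/\epsilon+\pi_N$. ∎

## Appendix D. Proofs of Theorems 5.2 and 5.3 and Corollary 5.1

### D.1 Theorem 5.2

By Theorem 5.1, it only remains to show that $S_N\xrightarrow{d}\mathcal N(0,\sigma^2I)$. Under (ii), $S_N$ has exactly this law.

Under (i), the entries of $\tilde\Psi$ are bounded by $C\max_t|u_t|/\sqrt\lambda\to0$. Its columns have unit norm and $A^\circ\tau\in\ell^2$ almost surely, so $\tilde\Psi^\top A^\circ\tau\to0$ almost surely.

For a unit vector $h$, write $h^\top\tilde\Psi^\top e=\sum_tw_te_t$. The weights are deterministic, with $\sum_tw_t^2=1$ and $\max_t|w_t|\to0$. The conditional variances sum to $\sigma^2$, and uniform integrability of $\{e_t^2\}$ gives the Lindeberg condition. These are the two hypotheses of the martingale central limit theorem [16, Corollary 3.1], so the limit is $\mathcal N(0,\sigma^2)$. The Cramér-Wold device completes the proof. ∎

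### D.2 Theorem 5.3

The parameters satisfying Assumption 2.1 form an open set. Thus (a) implies (c) by Theorem 5.2, and (c) clearly implies (b).

To see that (b) implies (a), we use the standard two-point argument. The sequence $\lambda_N$ is non-decreasing; suppose that it is bounded by $\bar\lambda$. The sets
$$\Big\{x\in\operatorname{span}\{z,\dots,z^p\}:\ |x|_2=1,\ \sum_{t\le N}(xu)_t^2\le\bar\lambda\Big\}$$
are non-empty, compact and decreasing in $N$. They have a common point, which equals $x_h$ for some $h\ne0$. For $\theta'=\theta_\circ+\epsilon h$ with $\epsilon>0$ small,
$$\frac{L(\theta')}{F(\theta')}-G^\circ=\frac{\epsilon\,x_h}{F^\circ F(\theta')} .$$
The Kullback-Leibler divergence between the two laws of $y$ is
$$\frac{\epsilon^2}{2\sigma^2}\Big\|\frac{A^\circ x_hu}{F^\circ F(\theta')}\Big\|^2\le C\epsilon^2\bar\lambda .$$
For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$ for all $N$. No estimator can then be consistent at both $\theta_\circ$ and $\theta'$. ∎

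### D.3 Corollary 5.1

A non-zero element of $\operatorname{span}\{z,\dots,z^p\}$ has at most $p-1$ zeros on the unit circle. Hence $\lambda_N/N$ has a positive limit, and $r_N\to0$. Convergence of $N^{-1}\sum_{t\le N}u_t^2$ implies $\max_{t\le N}u_t^2/N\to0$. Approximating the entries of $\Lambda$ by polynomials in the norm $|\cdot|_1$, and using $\|u\|^2=O(N)$, gives $J_N/N\to M$. By (1), $M$ is positive definite. The limit law now follows from Theorem 5.2(i).

Under the additional conditions, take $\epsilon=N^{-a/2}$ in Section C.3. By Lemma A.2, the exceptional event has probability $O(N^{-b})$ for every $b$. The Borel-Cantelli lemma gives convergence with probability one.

Outside the exceptional event, and for large $N$, we have $\check\theta_N^k=\hat\theta_N^k$ and $\sqrt N\|\check\theta_N^k-\theta_\circ\|\le CW$. On the exceptional event, $\sqrt N\|\check\theta_N^k-\theta_\circ\|\le C\sqrt N$. Thus $\sqrt N(\check\theta_N^k-\theta_\circ)$ is bounded in $L^4$, and its second moments converge to those of its limit law. ∎

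## Appendix E. Proof of Theorem 6.1

In both parts $\gamma\to0$. By (4), (13) and (14),
$$J^{1/2}(\hat\theta_N^k-\theta_\circ)=(I+o_P(1))\big(S_N+b_1+b_2+b_3+o_P(1)\big). \tag{16}$$

### E.1 Part (a)

*The input.* Choose integers $\ell=\ell_N\to\infty$ with $\ell^2\lambda/N\to0$. Consider the pulse formed by the coefficients of
$$\Big(\frac{1+z^2}2\Big)^{\ell n}(1+z^2+\dots+z^{2n-2}).$$
They lie in $[0,1]$ and sum to $n$, and at most $(\ell+1)n$ of them are non-zero. The pulse therefore has energy at least $n/(\ell+1)$.

Divide the record into blocks of length $(2\ell+4)n=o(N)$. Place one pulse at the start of each complete block, with zeros elsewhere. The total energy is at least $cN/\ell^2$, which exceeds $\lambda$ for large $N$. Scale the signal down so that $\|u\|^2=\lambda$.

This input is supported on odd times, so $zu$ and $z^2u$ are orthogonal, each with energy $\lambda$. Hence it has the prescribed $\lambda_N$. Since $\Psi h=(h_2z+(fh_2-h_1)z^2)u$,
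$$J=\lambda\begin{bmatrix}1&-f\\-f&1+f^2\end{bmatrix}. \tag{17}$$

*The space $\mathcal U$.* We claim that
$$\sup\{\|(1-z^2)s\|:\ s\in\mathcal U,\ \|s\|=1\}\to0. \tag{18}$$
This is the concentration effect of a zero of high multiplicity, known from incomplete polynomials [18].

Fix $\eta\in(0,1)$. Every polynomial $g$ of degree at most $m$, where $m\ge1$, satisfies the Remez-type inequality
$$\int_{-\pi}^{\pi}|g(e^{i\omega})|^2d\omega\le C_\eta^{\,m}\int_{-\eta/2}^{\eta/2}|g(e^{i\omega})|^2d\omega .$$
To verify it, interpolate $g$ at the angles $\omega_0+j\eta/(2m)$, $0\le j\le m$. On the unit circle, the Lagrange polynomials are bounded by $(2\pi m/\eta)^m/(j!(m-j)!)\le(12\pi/\eta)^m$. Squaring and averaging over $\omega_0\in[-\eta/2,0]$ gives the inequality.

Each $s\in\mathcal U$ consists of identical copies of the coefficients of $((1+z^2)/2)^{\ell n}g$, for some $g$ with $\deg g\le3n$. The copies remain in their blocks after multiplication by $1-z^2$. Use Parseval's formula, and split the integral in the numerator according to whether $|\sin\omega|\le\sin\eta$:
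$$\frac{\|(1-z^2)s\|^2}{\|s\|^2}=\frac{\int4\sin^2\omega\,\cos^{2\ell n}\omega\,|g|^2d\omega}{\int\cos^{2\ell n}\omega\,|g|^2d\omega}\le4\eta^2+4C_\eta^{3n}\Big(\frac{\cos\eta}{\cos(\eta/2)}\Big)^{2\ell n}.$$
The last term tends to zero because $\ell\to\infty$. As $\eta$ is arbitrary, (18) follows.

*The terms $b_1$ and $b_3$.* Here $\bar Av=e$, $\nu=\sqrt n$ and $\delta=\sqrt{n/N}$. By (15), $b_1=o_P(1)$. By (7),
$$\|\xi-Pe\|=O_P\big((n+\sqrt\lambda)\delta\big)=o_P(\sqrt n). \tag{19}$$
Since $n/\sqrt\lambda$ is bounded, (10), (12) and (19) give $b_3=\tilde\Psi^\top(T^\top T-I)Pe+o_P(1)$.

Let $\hat f$ be the estimate of $f$ at step $k-1$. The coefficients of $T$ are $T_0=1$ and $T_j=(f-\hat f)(-\hat f)^{j-1}$ for $j\ge1$. Fix $\varrho\in(|f|,1)$. With probability tending to one,
$$|\psi_i^\top(T^\top T-I)Pe|\le C|\hat f-f|\sum_{j,l\ge0}\varrho^{\,j+l}|\langle z^j\psi_i,z^lPe\rangle| .$$
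The sum has bounded expectation and $\hat f\to f$ in probability, so $b_3=o_P(1)$.

*The term $b_2$.* The space $\mathcal U$ has dimension $n$. It has an orthonormal basis in which each vector is supported on times of one parity, so $\operatorname{tr}(PzP)=0$. The Gaussian quadratic forms $\|Pe\|^2$ and $\langle zPe,Pe\rangle$ thus have means $\sigma^2n$ and $0$, and variances $O(n)$. The identity
$$\frac z{1+fz}=\frac{z-f}{1-f^2}+\frac{f(1-z^2)}{(1-f^2)(1+fz)},$$
together with (18) and (19), gives
$$\langle z\xi/F^\circ,\xi\rangle=-\frac{f\sigma^2n}{1-f^2}+o_P(n).$$
Since $\Xi^\top\xi=[-\langle z\xi/F^\circ,\xi\rangle\ \ 0]^\top$, (17) shows that $b_2\to\beta$ in probability. As $S_N\sim\mathcal N(0,\sigma^2I)$, the claim follows from (16). ∎

### E.2 Part (b)

We apply (7) and (16) conditionally on $u$, with $\mu=N-1$. The hypothesis gives $\rho^n\ge cN^{-1/4}$ for large $N$, so $n=O(\log N)$. Here $T=1$ and $\Xi=0$, so $b_2=b_3=0$. Moreover, $K'=\hat a_nz^n$, where $\hat a_n$ is the last coefficient of $\hat A$. Therefore
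$$b_1=\hat a_n\langle z^{n+1}u,\xi\rangle/\sqrt J,\qquad P^\perp\xi=-\hat a_nP^\perp z^{n+1}u .$$

The off-diagonal entries of the Gram matrix of $zu,\dots,z^{n+1}u$ have second moments at most $N$. Its smallest eigenvalue thus exceeds $N/2$ with probability tending to one, and $\|Pz^{n+1}u\|=O_P(\sqrt n)$. Also $\|P\xi\|=O_P(\sqrt n)$ by (7), and $J/N\to(1-\rho^2)^{-1}$ in probability. It follows that
$$b_1=-\hat a_n^2\sqrt{N(1-\rho^2)}\,(1+o_P(1))+o_P(1). \tag{20}$$

It remains to find $\hat a_n$. The stationary ARX criterion is $|B-zA|_2^2+|AH^\circ|_2^2$. Minimizing over $B$ leaves
$$1+(1+\rho^2)a_n^2+\sum_{j=1}^n(a_j-\rho a_{j-1})^2,\qquad a_0=1 .$$
We have $a_n-\rho^n=\sum_j\rho^{n-j}(a_j-\rho a_{j-1})$. For given $a_n$, the minimum of the last sum is therefore $(a_n-\rho^n)^2/w_n$, where $w_n=\sum_{j=0}^{n-1}\rho^{2j}$. The stationary minimizer has
$$a_n=\frac{\rho^n}{1+(1+\rho^2)w_n}=\tfrac12(1-\rho^2)\rho^n(1+o(1)).$$

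The signals $u$ and $y$ are moving averages, of fixed length, of bounded independent variables. Each sample covariance in the ARX normal equations thus has variance $O(1/N)$, and mean within $O(n/N)$ of its stationary value. The stationary covariance matrix is bounded below uniformly in $n$, because the joint spectrum of $(y,u)$ is positive definite. The stationary minimizer has bounded norm. Hence the ARX estimate differs from it by $O_P(n/\sqrt N)=o_P(\rho^n)$.

Substituting in (20) and (16) proves the expansion. By the argument of Section D.1, $S_N\xrightarrow{d}\mathcal N(0,1)$. The remaining term is negative and bounded away from zero in probability, so (2) fails. ∎
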